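# A SQUARE-ROOT LAW FOR OPTIMIZER MEMORY IN NON-CONVEX STOCHASTIC OPTIMIZATION WITH BOUNDED UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adafactor trains an $n\times m$ matrix with $O(m+n)$ optimizer state, in part by discarding momentum. We study how the size of the state affects the time needed to find a Goldstein $(\delta,\epsilon)$-stationary point, given $d=mn$ parameters, initial gap $\Delta$, and stochastic gradients bounded by $G$. When the smoothness constant is large, stateless randomized smoothing pays a factor $\sqrt d$ that momentum avoids. We give an optimizer that uses $s$ bits and a reusable random string and pays only $\sqrt{d/s}$, for $(G/\epsilon)^4\lesssim s\le d$. This factor is optimal among optimizers that access the past, including the weights, only through $s$ bits, and whose steps and iterates obey the same bounds as ours. The lower bound requires $G/\epsilon$ and $\Delta/(\delta\epsilon)$ to be at least polylogarithmic in $d$, and it matches the upper bound up to a polynomial in these two ratios. Under the same conditions and up to the same factors, Adafactor needs $\min\{m,n\}$ steps for every choice of hyper-parameters, while $m+n$ bits suffice for $\sqrt{\min\{m,n\}}$ steps.

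## 1 INTRODUCTION

Training a layer of a neural network leads to the problem

$$\min_{\boldsymbol X\in\mathbb R^{n\times m}} f(\boldsymbol X),\tag{1}$$

where $f$ is non-convex and is accessed through stochastic gradients. Adam (Kingma & Ba, 2015) solves (1) using two auxiliary arrays of size $d=mn$. Adafactor (Shazeer & Stern, 2018) replaces the second-moment array by its row and column sums and deletes the momentum array.

Our starting point is *Convergence of Adafactor under Non-Convex Smooth Stochastic Optimization* (Anonymous), which asks whether these savings slow convergence. It proves that suitable variants of Adafactor have the same order of convergence as Adam. However, plain SGD is already optimal for finding a small gradient of an $L$-smooth function (Arjevani et al., 2023). That worst-case rate therefore cannot reveal the value of memory.

The situation changes for Goldstein stationarity, which asks for a small average of nearby gradients. For this criterion, momentum methods have rates independent of both $L$ and $d$ (Cutkosky et al., 2023). Without a parameter-sized buffer, the best published $L$-independent guarantee that we know is that of randomized smoothing, which loses a factor $\sqrt d$. This leads to our question.

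> *What is the best convergence rate available with Adafactor's amount of memory, or with any other amount? Does Adafactor attain it?*

We answer both parts in terms of the dependence on dimension, memory and smoothness.

- We introduce look-back SGD. With $s$ bits of state, where $(G/\epsilon)^4\lesssim s\le d$, it needs $O\big(\frac{(\Delta+G\delta)G^4}{\delta\epsilon^5}\sqrt{d/s}\big)$ steps, whatever the value of $L$. Its compression error serves as part of its smoothing noise.
- We prove a lower bound for all $s$-bit optimizers with bounded steps and iterates. Together, the bounds give the complexity $\min\{L\delta/\epsilon,\sqrt{d/s}\}$ up to a polynomial in $G/\epsilon$ and $\Delta/(\delta\epsilon)$, provided these ratios are at least polylogarithmic in $d$.
- In the same setting, with $L$ large, Adafactor needs $\min\{m,n\}$ steps up to such factors. This is the square of the optimal complexity for its memory budget.

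Section 2 discusses earlier work, and Section 3 defines the model. Section 4 describes the two algorithms. Sections 5–7 state the results, and Section 8 explains the main ideas. Complete proofs are in the appendix.

## 2 RELATED WORK

**Convergence to Goldstein stationarity.** Zhang et al. (2020) gave the first dimension-free rates for the criterion of Goldstein (1977), by sampling gradients at random points of a segment. Cutkosky et al. (2023) obtained the optimal order $\delta^{-1}\epsilon^{-3}$, and Kornowski (2026) showed that exact gradients do not improve it. Ahn & Cutkosky (2024) proved related guarantees for a clipped form of Adam. Our epochs resemble the anchoring scheme of Ahn et al. (2024). All these algorithms keep a vector of size $d$ besides the weights.

SGD with randomized smoothing (Duchi et al., 2012) needs no such vector and takes $O(\sqrt d\,(\Delta+G\delta)G^3/(\delta\epsilon^4))$ steps (Jordan et al., 2023, Remark 3.1). Known dimension-dependent lower bounds concern deterministic methods (Jordan et al., 2023) and black-box smoothing procedures (Kornowski & Shamir, 2022). Like Jordan et al., we conceal a descent direction behind misleading local slopes. Our function must also resist randomization.

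**Memory efficient algorithms.** Adafactor has been analyzed for smooth objectives by Anonymous and by Hong & Lin (2025). Spring et al. (2019) and Hao et al. (2024) compress optimizer state by random sketches. Hegazy et al. (2024) observed, in federated learning, that compression with a prescribed error distribution can provide randomized smoothing. We use this idea in a setting where the same error is reused and influences later gradients. Regenerating perturbations from a seed follows Malladi et al. (2023). Memory–query tradeoffs for convex optimization (Marsden et al., 2022; Menart et al., 2026) concern superlinear total memory, whereas we study sublinear state beyond the weights.

## 3 PROBLEM SETUP

**Notations.** We identify $\mathbb R^{n\times m}$ with $\mathbb R^d$, where $d=mn\ge3$, and put $\ell=\log d$. The norm $\|\cdot\|$ is Euclidean. The symbol $\odot$, quotients and square roots of matrices act entrywise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

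**Assumptions.** The initial point is $\boldsymbol X_1$. Each oracle call $g(\boldsymbol X,\boldsymbol Z)$ uses a fresh sample $\boldsymbol Z$.

- **(A1)** $\nabla f$ is $L$-Lipschitz.
- **(A2)** $f(\boldsymbol X_1)-\inf f\le\Delta$.
- **(A3)** $\mathbb E\,g(\boldsymbol X,\boldsymbol Z)=\nabla f(\boldsymbol X)$ for every $\boldsymbol X$.
- **(A4)** $\|g(\boldsymbol X,\boldsymbol Z)\|\le G$ almost surely, for every $\boldsymbol X$.

These are the assumptions of Anonymous. A point $\boldsymbol X$ is $(\delta,\epsilon)$-*stationary* if

$$\|\nabla f(\boldsymbol X)\|_\delta:=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f(\boldsymbol Y):\|\boldsymbol Y-\boldsymbol X\|\le\delta\}\big)\le\epsilon .$$

**Optimizers.** Write $\boldsymbol G_k=g(\boldsymbol X_k,\boldsymbol Z_k)$. An *$s$-bit optimizer* has the form

$$\boldsymbol X_{k+1}=\boldsymbol X_k+\phi_k(\boldsymbol G_k,M_k,\omega),\qquad M_k\in\{0,1\}^s.\tag{2}$$

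The maps $\phi_k$ are arbitrary measurable functions. The read-only random string $\omega$ is independent of the problem and is not charged as memory. The summary $M_k$ may depend on $\omega$ and on all iterates and gradients so far. The optimizer is *streaming* if $M_k$ is computed from $k$, $M_{k-1}$, $\boldsymbol G_{k-1}$ and $\omega$. Our algorithm is streaming, and our lower bound covers all of (2).

In (2), the weights can affect the update rule only through $M_k$. Some convention of this kind is necessary, since a buffer could otherwise be hidden in the low-order digits of the weights.

A run *succeeds within $T$ steps with bounds $(B,R)$* if some $\boldsymbol X_k$ with $k\le T$ is $(\delta,\epsilon)$-stationary, all steps before it have length at most $B$, and $\boldsymbol X_1,\dots,\boldsymbol X_k$ lie within distance $R$ of $\boldsymbol X_1$.

## 4 ADAFACTOR AND LOOK-BACK SGD

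**Adafactor.** Starting from $\boldsymbol R_0=\boldsymbol 0$ and $\boldsymbol C_0=\boldsymbol 0$, and with $\epsilon_1>0$ added entrywise, the iteration is

$$\begin{aligned}
\boldsymbol R_k&=\beta_{2,k}\boldsymbol R_{k-1}+(1-\beta_{2,k})(\boldsymbol G_k\odot\boldsymbol G_k+\epsilon_1)\boldsymbol 1_m,\\
\boldsymbol C_k&=\beta_{2,k}\boldsymbol C_{k-1}+(1-\beta_{2,k})\boldsymbol 1_n^\top(\boldsymbol G_k\odot\boldsymbol G_k+\epsilon_1),\\
\boldsymbol X_{k+1}&=\boldsymbol X_k-\eta_k\boldsymbol G_k/\sqrt{\boldsymbol W_k}+\boldsymbol P_k,\qquad \boldsymbol W_k=\boldsymbol R_k\boldsymbol C_k/(\boldsymbol 1_n^\top\boldsymbol R_k).
\end{aligned}\tag{3}$$

We allow $\eta_k\in\mathbb R$ and $\beta_{2,k}\in[0,1)$ to depend arbitrarily on the history. This includes warm-up, update clipping and relative step-sizes. The optional perturbation $\boldsymbol P_k$ depends only on $\omega$. It is zero in the original method.

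**Compressed gradients.** Our encoder has integer parameters $K\ge4$ and $1\le b\le d$. Put $\kappa=G\sqrt{\pi/(2Kb)}$, and divide the entries into $b$ groups of nearly equal size. Let $v$ be the part of a gradient in one group, and let $\hat v=v/\|v\|$, or any unit vector if $v=0$. Set

$$q=K\big(1+\lfloor b\|v\|^2/G^2\rfloor\big).$$

From $\omega$, draw fresh standard Gaussian vectors $w_1,\dots,w_q$ and independent signs $\chi_r$ with mean $\sqrt{Kb/q}\,\|v\|/G\le1$. Store $q$ and the bits $\beta_r=\chi_r\operatorname{sign}\langle w_r,\hat v\rangle$. Decode the group as $\kappa q^{-1/2}\sum_r\beta_rw_r$. We write $\hat{\boldsymbol G}$ for the decoded version of $\boldsymbol G$.

---

**Algorithm 1** Look-back SGD

**Input:** anchor $\boldsymbol A=\boldsymbol X_1$, integers $K,b,I$, smoothing level $\sigma$, step-size $\eta=\sigma/(\kappa K)$.

**for** each of $I$ epochs **do**

1. Erase all codes and set $\boldsymbol D_0=\hat{\boldsymbol D}_0=\boldsymbol 0$.
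2. Draw $\tau\in\{1,\dots,K-1\}$ with $\mathbb P(\tau=k)\propto(1+1/K)^{-k}$.
3. **for** $k=0,\dots,\tau-1$ **do**
   - Draw $t\sim\mathrm{Unif}[0,1]$ and $\boldsymbol\Xi\sim\mathcal N(0,I_d)$.
   - Query $\boldsymbol Y_k=\boldsymbol A+\boldsymbol D_k-t\hat{\boldsymbol D}_k+\sigma\sqrt{1-t^2k/K^2}\;\boldsymbol\Xi$.
   - Receive $\boldsymbol G=g(\boldsymbol Y_k,\boldsymbol Z)$ and store its code.
   - Set $\boldsymbol D_{k+1}=\boldsymbol D_k-\eta\boldsymbol G$ and $\hat{\boldsymbol D}_{k+1}=\hat{\boldsymbol D}_k-\eta\hat{\boldsymbol G}$.
4. Set $\boldsymbol A\leftarrow\boldsymbol A+\boldsymbol D_\tau$.

**end for**

---

**In-place updates.** None of $\boldsymbol A$, $\boldsymbol D_k$, $\hat{\boldsymbol D}_k$ is stored. The weights hold $\boldsymbol Y_k$, which is $\boldsymbol A+\boldsymbol D_k$ plus an offset determined by the codes and $\omega$. An update removes that offset, subtracts $\eta\boldsymbol G$, and adds the next offset. After one discarded query at $\boldsymbol X_1$, the query points are therefore the iterates of a streaming optimizer.

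## 5 CONVERGENCE RESULT FOR LOOK-BACK SGD

**Theorem 5.1.** *Assume (A1)–(A4), $0<\epsilon\le G$ and $\delta>0$. Let $K=\lceil1120G^2/\epsilon^2\rceil$ and $3K^2\le s\le d$. With the parameters in (7), Algorithm 1 is a streaming $s$-bit optimizer that makes at most*

$$T=IK+1\le C\,\frac{(\Delta+G\delta)G^4}{\delta\epsilon^5}\sqrt{\frac ds}$$

*queries. If $T\le e^d/24$, then with probability at least $2/3$ it succeeds within $T$ steps with bounds*

$$B_0=2\delta,\qquad R_0=129(\Delta+G\delta)G/\epsilon^2.$$

The bound does not involve $L$. It improves on randomized smoothing by a factor of order $\sqrt s\,\epsilon/G$. For $s=m+n$, the dimension factor is at most $\sqrt{\min\{m,n\}}$.

## 6 A LOWER BOUND FOR EVERY $s$-BIT OPTIMIZER

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $s\ge1$ and $B>0$, and suppose that*

$$G/\epsilon\ge C\ell^4,\qquad \Delta/(\delta\epsilon)\ge C\sqrt\ell,\qquad R\ge\Delta/\epsilon.\tag{4}$$

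*For every $s$-bit optimizer and every positive integer*

$$T\le\frac1{C\ell^5}\min\left\{\frac{\Delta L}{\epsilon^2},\ \frac{\Delta}{\epsilon B}\sqrt{\frac ds},\ \frac{\Delta}{\epsilon R}\sqrt d\right\},\tag{5}$$

*there is a problem satisfying (A1)–(A4) on which the optimizer succeeds within $T$ steps with bounds $(B,R)$ with probability at most $1/10$.*

Let $T^*(s)$ be the least $T$ for which some $s$-bit optimizer succeeds with bounds $(B_0,R_0)$, with probability at least $2/3$, on every problem satisfying (A1)–(A4).

**Corollary 6.2 (square-root law).** *Let $\Gamma=\max\{G/\epsilon,\Delta/(\delta\epsilon)\}\le d$. Assume the first two conditions in (4), $L\ge\epsilon/\delta$, and $3K^2\le s\le d$ with $K$ as in Theorem 5.1. Then*

$$c\,\Gamma^{-4}\le\frac{T^*(s)}{\min\{L\delta/\epsilon,\ \sqrt{d/s}\}}\le C\,\Gamma^5.$$

### 6.1 DISCUSSION OF THE PARAMETER DEPENDENCY

**Dependency on $d$ and $s$.** The hypotheses allow $\Gamma$ to be polylogarithmic in $d$, and then the two bounds differ only by logarithmic factors. For large $L$, quadrupling the state halves both bounds.

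**Dependency on $L$.** If $L\delta/\epsilon\le\sqrt{d/s}$, plain SGD is optimal up to a polynomial in $\Gamma$. In the worst case, memory becomes useful only for sharper objectives.

**Dependency on $\Delta/\delta$.** When $\sqrt s\ge\Delta/(\delta\epsilon)$ and $L$ is large, Theorems 5.1 and 6.1 also match in $\Delta/(\delta\epsilon)$. The remaining gap is then polynomial in $G/\epsilon$ alone.

## 7 A STRONGER LOWER BOUND FOR ADAFACTOR

**Theorem 7.1.** *Assume (4) and $\min\{m,n\}\ge C\ell^3$. Consider (3), in exact arithmetic, with arbitrary hyper-parameter rules and $\|\boldsymbol P_k\|\le B$. Then the conclusion of Theorem 6.1 holds with $\sqrt{d/s}$ in (5) replaced by $\min\{m,n\}$.*

**Discussion of Theorem 7.1.** Take square matrices, large $L$, polylogarithmic $\Gamma$ satisfying (4), and bounds $(B_0,R_0)$. Adafactor needs $\tilde\Omega(n)$ steps, which is the order achieved by stateless smoothing. The optimal complexity with $2n$ bits is $\tilde\Theta(\sqrt n)$. This is consistent with the guarantees of Anonymous, whose constants grow with $L$.

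## 8 SUMMARY OF PROOF CHALLENGES AND TECHNIQUES

**Challenge I. The stored momentum is almost entirely noise.** A gradient at a uniform point of the segment from $\boldsymbol A$ to $\boldsymbol A+\boldsymbol D$ has expected inner product $f(\boldsymbol A+\boldsymbol D)-f(\boldsymbol A)$ with $\boldsymbol D$. Dimension-free analyses rest on this identity. When $s\ll d$, the error in $\hat{\boldsymbol D}$ is much larger than $\boldsymbol D$. It is also correlated with $\boldsymbol D$, because earlier queries used it.

**Solution.** Up to a small remainder, the error is exactly Gaussian. We add fresh noise so that the total variance is constant along the segment. The total noise is then independent of its own derivative along the segment. A relative-entropy bound shows that the displacement disturbs this independence only slightly. The identity survives, with a dimension-free error, for the smoothed function (Lemma A.2).

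**Challenge II. Short gradient steps always make progress.** A small periodic ripple can conceal a descent direction, but a few short steps can leave the concealing part of the ripple. One long step could then finish the problem.

**Solution.** We nest ripples at logarithmically many scales. Gradient noise records the current position in unused coordinates, and a sufficiently long step re-centers a ripple at the recorded position. Any progress made against one scale restores an obstacle at a finer scale. A potential argument limits the net progress per step to the finest scale (Lemma B.4).

**Challenge III. The update rule is arbitrary.** An optimizer need not move along its gradient.

**Solution.** We rotate the problem at random and use an oracle with few possible outputs. Given the gradient, there are only $2^s$ possible updates. A union bound shows that, in the relevant coordinates, each is a gradient step plus an error of order $B\sqrt{s/d}$, up to logarithms. This determines the finest scale.

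## 9 CONCLUSIONS

For $s$-bit optimizers with bounded steps and iterates, the price of limited memory on sharp non-convex objectives is $\sqrt{d/s}$, up to the factors in Corollary 6.2. Compressed gradient history attains this rate. Adafactor's row and column sums do not.

**Limitations.** The dependence on $G/\epsilon$ is not tight, and the lower bounds do not cover fixed $G/\epsilon$ as $d\to\infty$. They use a general stochastic oracle and do not cover exact gradients, unrestricted steps, or decoupled weight decay. Algorithm 1 assumes an ideal random string and uses $O(K^2d)$ arithmetic per step. We have not tested it experimentally.

## A PROOF DETAIL FOR LOOK-BACK SGD

### A.1 PRELIMINARY

By (A3) and (A4), $f$ is $G$-Lipschitz. Let $f_\sigma(\boldsymbol X)=\mathbb Ef(\boldsymbol X+\sigma\boldsymbol\Xi)$ for a standard Gaussian $\boldsymbol\Xi$.

Condition on the start of an epoch. For the analysis, continue its inner loop for $K$ steps, independently of $\tau$. Define

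$$u_k=f_\sigma(\boldsymbol A)-\mathbb Ef_\sigma(\boldsymbol A+\boldsymbol D_k),\qquad V_k=\mathbb E\|\boldsymbol D_k\|^2.$$

### A.2 TECHNICAL LEMMAS

**Lemma A.1.** *Fix $\boldsymbol G$ with $\|\boldsymbol G\|\le G$. Its code has at most $3Kb$ bits. On an enlarged probability space,*

$$\hat{\boldsymbol G}=\boldsymbol G+\kappa\boldsymbol\Theta+\boldsymbol e,\qquad \boldsymbol\Theta\sim\mathcal N(0,I_d),\quad\mathbb E\boldsymbol e=0,\quad\mathbb E\|\boldsymbol e\|^2\le\pi G^2/K.$$

*For an absolute constant $C_0\ge1$, each of the events $\|\hat{\boldsymbol G}-\boldsymbol G\|>C_0\kappa\sqrt d$ and $\|\boldsymbol\Xi\|>C_0\sqrt d$ has probability at most $e^{-d}$.*

*Proof.* The integers $q/K$ sum to at most $2b$. Writing them in unary and storing the signs takes at most $2b+2Kb$ bits.

Consider one group. The signs are independent of the components of the $w_r$ orthogonal to $\hat v$. Thus the orthogonal part of the decoded vector is $\kappa$ times a standard Gaussian on $\hat v^\perp$, independent of the parallel part.

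The parallel coefficient is $\kappa q^{-1/2}\sum_r\chi_r|\langle w_r,\hat v\rangle|$. Since $\mathbb E|\langle w_r,\hat v\rangle|=\sqrt{2/\pi}$, it equals $\|v\|+\kappa\zeta$, where $\zeta$ is centered, has variance at most $1$, and is sub-Gaussian with an absolute constant.

Take an independent $\zeta'\sim\mathcal N(0,1)$. Use $\zeta'\hat v$ to complete the Gaussian vector, and let the error in this group be $\kappa(\zeta-\zeta')\hat v$. Summing over groups gives $\mathbb E\|\boldsymbol e\|^2\le2b\kappa^2=\pi G^2/K$.

In a suitable orthonormal basis, $(\hat{\boldsymbol G}-\boldsymbol G)/\kappa$ has independent coordinates $x_i$ with $\mathbb Ee^{cx_i^2}\le2$. So does $\boldsymbol\Xi$. Markov's inequality for $e^{c\|x\|^2}$ gives the tail bounds. $\square$

The next lemma is the key step. Its use of relative entropy to control adaptive bias follows Russo & Zou (2016).

**Lemma A.2.** *For $0\le k<K$,*

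$$-\mathbb E\langle\nabla f(\boldsymbol Y_k),\boldsymbol D_k\rangle\le u_k+6\eta G^2+2G\sqrt{V_k/K}.$$

*Proof.* The case $k=0$ is immediate. Otherwise write $D=\boldsymbol D_k$, and apply Lemma A.1 to each gradient, conditionally on that gradient and the past. The Gaussian terms are i.i.d., and the errors are martingale differences. Hence

$$\hat{\boldsymbol D}_k=D+N+E,\qquad N\sim\mathcal N(0,\nu^2I_d),\qquad\mathbb E\|E\|^2\le\pi\eta^2G^2,$$

where $\nu=\eta\kappa\sqrt k=\sigma\sqrt k/K\le\sigma/\sqrt K\le\sigma/2$. The vectors $D,N,E$ may be dependent, but the fresh $\boldsymbol\Xi$ is independent of all three.

Fix $t$. Put $a=\sqrt{\sigma^2-t^2\nu^2}$, whose derivative in $t$ is $\dot a=-t\nu^2/a$, and set

$$H=(1-t)D-tE,\qquad\xi=-tN+a\boldsymbol\Xi,\qquad W=-N+\dot a\boldsymbol\Xi.$$

The query point is $Y(t)=\boldsymbol A+H+\xi$, and $\dot Y(t)=-D-E+W$. The vectors $\xi$ and $W$ are jointly Gaussian with cross-covariance $(t\nu^2+a\dot a)I_d=0$, so they are independent. Their coordinates have standard deviations $\sigma$ and $\nu\sigma/a$, respectively.

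Define $\xi',W'$ by replacing $\boldsymbol\Xi$ with $\boldsymbol\Xi+H/a$. Then $Y(t)=\boldsymbol A+\xi'$ and $W'=W+(\dot a/a)H$. Given $(D,N,E)$, this replacement shifts a standard Gaussian by $H/a$. Data processing therefore gives

$$\mathrm{KL}\big((\xi',W')\,\|\,(\xi,W)\big)\le\frac{\mathbb E\|H\|^2}{2a^2}.$$

We apply the variational inequality $\mathbb E_P\varphi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\varphi$. Since $\xi$ and $W$ are independent, every real $\lambda$ satisfies

$$\lambda\,\mathbb E\langle\nabla f(\boldsymbol A+\xi'),W'\rangle\le\frac{\mathbb E\|H\|^2}{2a^2}+\frac{\lambda^2G^2\nu^2\sigma^2}{2a^2}.$$

Optimize over $\lambda$, pass from $W'$ to $W$, and use $a^2\ge3\sigma^2/4$. This yields

$$|\mathbb E\langle\nabla f(Y(t)),W\rangle|\le G\,\frac{\nu\sigma+\nu^2}{a^2}\sqrt{\mathbb E\|H\|^2}\le\frac{2G}{\sqrt K}\big(\sqrt{V_k}+\sqrt\pi\,\eta G\big).\tag{6}$$

At the endpoints, $\mathbb Ef(Y(0))=\mathbb Ef_\sigma(\boldsymbol A+D)$ and $\mathbb Ef(Y(1))\le f_\sigma(\boldsymbol A)+G\,\mathbb E\|E\|$. Integrating the derivative of $f(Y(t))$ gives

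$$-\int_0^1\mathbb E\langle\nabla f(Y(t)),D\rangle\,dt\le u_k+2G\,\mathbb E\|E\|+\sup_t|\mathbb E\langle\nabla f(Y(t)),W\rangle|.$$

The claim follows from (6), $K\ge4$ and $3\sqrt\pi\le6$. $\square$

### A.3 PROOF OF THEOREM 5.1

Put $\Delta'=\Delta+G\delta$ and choose

$$b=\Big\lfloor\frac s{3K^2}\Big\rfloor,\qquad\sigma=\frac{\delta}{(2+4C_0)\sqrt d},\qquad I=\Big\lceil\frac{128\Delta'}{\eta K\epsilon^2}\Big\rceil.\tag{7}$$

**Memory and queries.** At most $K$ codes are stored, so the state has at most $3K^2b\le s$ bits. Moreover, $1/\eta=\kappa K/\sigma\le CGK^{3/2}\delta^{-1}\sqrt{d/s}$. This gives the stated bound on $T$.

**Location of the queries.** Since $Kb\le d$, we have $\|\boldsymbol D_k\|\le\eta KG=\sigma\sqrt{2Kb/\pi}\le\sigma\sqrt d$. Outside the tail events of Lemma A.1,

$$\|\boldsymbol Y_k-\boldsymbol A\|\le\|\boldsymbol D_k\|+\|\hat{\boldsymbol D}_k-\boldsymbol D_k\|+\sigma\|\boldsymbol\Xi\|\le(1+2C_0)\sigma\sqrt d=\delta/2.\tag{8}$$

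Thus (8) holds throughout the run with probability at least $1-2Te^{-d}\ge11/12$. On this event, all steps have length at most $2\delta$. All iterates lie within $I\eta KG+\delta/2\le R_0$ of $\boldsymbol X_1$.

**Descent in one epoch.** Expand $\|\boldsymbol D_k-\eta\boldsymbol G\|^2$ and apply (A3) and Lemma A.2. Since $4\eta G\sqrt{V_k/K}\le V_k/K+4\eta^2G^2$, we obtain

$$V_{k+1}\le(1+1/K)V_k+2\eta u_k+17\eta^2G^2.$$

The weights $(1+1/K)^{K-1-k}$, for $0\le k<K$, sum to at most $2K$. Let $\Omega\le2K$ be their sum over $k\ge1$. Because $V_0=u_0=0$, unrolling gives

$$V_K\le2\eta\Omega\,\mathbb Eu_\tau+34K\eta^2G^2.\tag{9}$$

**Putting together.** With probability at least $1/2$, all $K$ queries of the continued epoch satisfy (8). The average of their true gradients then has norm at least $\|\nabla f(\boldsymbol A)\|_{\delta/2}$. That average differs from $-\boldsymbol D_K/(\eta K)$ by a martingale average with mean square at most $G^2/K$. Therefore

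$$\|\nabla f(\boldsymbol A)\|_{\delta/2}^2\le\frac{4V_K}{\eta^2K^2}+\frac{4G^2}K.$$

Insert (9) and average over the anchors $\boldsymbol A_1,\dots,\boldsymbol A_I$. The expected decreases telescope to at most $f_\sigma(\boldsymbol X_1)-\inf f\le\Delta'$, so

$$\frac1I\sum_{i=1}^I\mathbb E\|\nabla f(\boldsymbol A_i)\|^2_{\delta/2}\le\frac{16\Delta'}{\eta KI}+\frac{140G^2}K\le\frac{\epsilon^2}4.$$

A uniformly chosen anchor is thus $(\delta/2,\epsilon)$-stationary with probability at least $3/4$. Under (8), the first query of its epoch is $(\delta,\epsilon)$-stationary. The success probability is at least $3/4-1/12=2/3$. $\square$

## B PROOF DETAIL FOR THE GENERAL LOWER BOUND

### B.1 PRELIMINARY

Fix an integer $J\ge1$, and put

$$h_l=16^{J-l}\ \ (1\le l\le J),\qquad P=9(J+1),\qquad N=Ph_1.$$

**The ripple.** Fix an even $C^1$ function with values in $[0,1]$ that equals $1$ on $[-4,4]$, vanishes outside $[-5,5]$, and has integral $9$. Let $\chi$ be its $P$-periodic extension. Define $S(0)=0$ and $S'=(1+1/J)\chi-1/J$. Then $S$ is $P$-periodic, and

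$$|S|\le5,\qquad-1/J\le S'\le1,\qquad|S''|\le C,\qquad S'=1\text{ on }[-4,4].$$

**Registers.** Fix a nondecreasing $C^2$ function $\vartheta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\gamma=\vartheta^{\lceil\log N\rceil}$.

A *register of scale $h$* consists of coordinates $y_1,\dots,y_N$, called *slots*. Put $\gamma_i=\gamma(|y_i|/h)$, add a dummy slot with $\gamma_0=1$, and define the probability weights

$$\lambda_i=\gamma_i\prod_{j>i}(1-\gamma_j),\qquad0\le i\le N.$$

Slot $i\geq1$ is *off* if $|y_i|\le h$ and *on* if $|y_i|\ge2h$. In both cases, all weights have zero derivative in $y_i$. Off slots have zero weight, as do all slots before an on slot. Every slot has a label, and $\mu(r)$ denotes the total weight of label $r$.

**Coordinates.** The *main coordinates* are $z$, at level $0$, and $w_{l,0},w_{l,1},w_{l,2}$, at each level $l\ge1$. Level $l$ also has the following registers.

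- For each main coordinate $v$ of level below $l$ and each $a\in\{0,1,2\}$, there is an *offset register* of scale $h_l$. Slot $i$ has label $i\bmod P$. Its label weights are $\mu_{l,v,a}$, and its *phase* is $\theta_{l,v,a}=(w_{l,a}-v)/h_l$.
- There is one *switch register* of scale $8h_l$. Slot $i$ has label $1+(i\bmod2)$. From its label weights $\mu_l$, define $\pi_{l,a}=\vartheta(3\mu_l(a)-1)$ for $a=1,2$, and $\pi_{l,0}=1-\pi_{l,1}-\pi_{l,2}$.

At least one of $\pi_{l,1},\pi_{l,2}$ is zero, so $\pi_l$ is a probability vector. There are at most $10J^2$ registers, and the total number of coordinates is $D\le CJ^3h_1$.

**The function.** Start with $v^{(J)}=v$ for every main coordinate. For $l=J,\dots,1$ and every $v$ of level below $l$, set

$$v^{(l-1)}=v^{(l)}+h_l\sum_{a,r}\pi_{l,a}\,\mu_{l,v,a}(r)\,S\Big(\frac{w_{l,a}^{(l)}-v^{(l)}}{h_l}-r\Big).\tag{10}$$

Let $F=z^{(0)}$. Define $\psi(0)=0$ and $\psi'(t)=\vartheta(t/h_1+9)$, and let $\hat F=\psi\circ F$. Then $\hat F(0)=0$ and $\hat F\ge-8h_1$. Also $\hat F=F$ wherever $F\ge-7h_1$.

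**The oracle.** A slot $i\ge1$ in a register of level $l$ is *admissible* if $|y_j|\le h_l/2$ for all $j\ge i$ and its label satisfies the relevant condition:

- an offset label is within $1/2$ of the register's phase, modulo $P$;
- a switch label $a$ has $\pi_{l,a}=0$.

Let $\Lambda=CJ^2$ bound $\|\nabla\hat F\|_1$, as in Lemma B.2. At a point $x$, let $q=\operatorname{sign}(\partial_i\hat F)e_i/128$ with probability $|\partial_i\hat F|/\Lambda$ for each coordinate $i$, and let $q=0$ otherwise. With an independent uniform sign $\xi$, define

$$p=q+\xi\sum_{\text{registers}}e_{\text{first admissible slot}}.\tag{11}$$

Registers without an admissible slot are omitted. We say that the selected slots are *written*. We have $\mathbb Ep=\nabla\hat F/(128\Lambda)$ and $\|p\|\le CJ$. Over all $x$, the outputs lie in a fixed set $\mathcal P$ with

$$\log|\mathcal P|\le\log(4D+2)+10J^2\log(N+1)\le CJ^3.$$

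### B.2 TECHNICAL LEMMAS

**Lemma B.1.** *Along any direction of $\ell_\infty$-norm at most $1$, a register of scale $h$ satisfies $\sum_i|\dot\lambda_i|\le CJ/h$ and $\sum_i|\ddot\lambda_i|\le CJ^2/h^2$.*

*Proof.* Let $k=\lceil\log N\rceil$, so that $3\le k\le CJ$. Treating $\gamma_i\ge1/N$ and $\gamma_i<1/N$ separately gives $\gamma_i^{1-2/k}\le e^2\bar\gamma_i$, where $\bar\gamma_i=\gamma_i+1/N$. Differentiating $\vartheta^k$ then gives $|\dot\gamma_i|\le CJ\bar\gamma_i/h$ and $|\ddot\gamma_i|\le CJ^2\bar\gamma_i/h^2$.

Put $\Pi_{i,j}=\prod_{i<r<j}(1-\gamma_r)$. By telescoping, $\sum_{1\le i<j}\bar\gamma_i\Pi_{i,j}\le2$ for every $j\le N+1$.

For fixed $c_i\in[-1,1]$, the function $\Phi=\sum_ic_i\lambda_i$ is multilinear in $\gamma_1,\dots,\gamma_N$. Its derivative in $\gamma_i$ is $\Pi_{i,N+1}$ times a number in $[-2,2]$ that depends only on earlier slots. For $i<j$, its mixed derivative is therefore at most $2\Pi_{i,j}\Pi_{j,N+1}$ in absolute value. The chain rule, summed first over $i$ and then over $j$, gives $|\dot\Phi|\le CJ/h$ and $|\ddot\Phi|\le CJ^2/h^2$. Now maximize over the $c_i$. $\square$

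**Lemma B.2.** *Let $u$ be the indicator vector of the main coordinates. Then $\langle\nabla F,u\rangle=1$ and $|F-z|\le16h_1/3$ everywhere. Moreover, $\|\nabla\hat F\|_1\le CJ^2$, and $\nabla\hat F$ is $CJ^4$-Lipschitz.*

*Proof.* Adding $t$ to every main coordinate adds $t$ to every $v^{(l)}$, which proves the first claim. The second follows from $|S|\le5$.

Fix a direction of $\ell_\infty$-norm at most $1$. Let $a_l$ and $b_l$ be the largest absolute first and second derivatives of the $v^{(l)}$ in that direction. Thus $a_J\le1$ and $b_J=0$. Since $|1-S'|+|S'|\le1+2/J$, equation (10) and Lemma B.1 give

$$a_{l-1}\le(1+2/J)a_l+CJ,\qquad b_{l-1}\le(1+2/J)b_l+C(J^2+Ja_l+a_l^2)/h_l.$$

Using $(1+2/J)^J\le e^2$ and $\sum_l1/h_l\le2$, we get $a_l\le CJ^2$ and $b_l\le CJ^4$. Composition with $\psi$ preserves these orders. $\square$

Call level $l$ *sealed* at $x$ if, whenever $\pi_{l,a}\mu_{l,v,a}(r)>0$, the label $r$ is within $2$ of $\theta_{l,v,a}$ modulo $P$.

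**Lemma B.3.** *If level $l$ is sealed, then $\partial F/\partial v=0$ for every main coordinate $v$ of level below $l$. At any point, $\pi_{l,a}=0$ implies $\partial F/\partial w_{l,a}=0$.*

*Proof.* The stages $J,\dots,l+1$ move each coordinate by at most $5\sum_{j>l}h_j\le h_l/3$. At a sealed level, every argument of $S$ with positive weight in (10) thus lies in $[-4,4]$ modulo $P$. Hence $\partial v^{(l-1)}/\partial v^{(l)}=0$. The coordinate $v$ affects $F$ only through the chain $v^{(J)},\dots,v^{(l)},v^{(l-1)}$, which proves the first claim.

The coordinate $w_{l,a}$ affects $F$ only through terms of stage $l$ that carry the factor $\pi_{l,a}$. This proves the second claim. $\square$

**Lemma B.4.** *Let $k_*\le h_1$ and $x_1=0$. For $k<k_*$, suppose that*

$$x_{k+1}=x_k+t_kp_k+\varepsilon_k,\qquad t_k\in\mathbb R,\qquad\|\varepsilon_k\|_\infty\le\frac1{260J},\tag{12}$$

*where $p_k$ is a possible output of (11) at $x_k$ that writes a slot in every register. Then $|z(x_k)|\le h_1/260$ for all $k\le k_*$.*

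*Proof.* **Credits.** Set $Q_l(1)=64h_l$, and let $i_k$ be the largest $l$ with $Q_l(k)>0$. Step $k$ *resets* level $l$ if

$$|t_k|\ge4h_l\quad\text{and}\quad\big(|t_k|<64h_l\ \text{ or }\ l\le i_k\big).$$

After a reset, put $Q_l(k+1)=64h_l$. Otherwise put

$$Q_l(k+1)=\big(Q_l(k)-1/J-|t_k|\mathbf 1\{l=i_k\}\big)_+.$$

The total credit falls by at most $5$ per step. This is clear if level $i_k$ is reset or if $|t_k|<4$. In the remaining case, $4\le|t_k|<4h_{i_k}$, so $4h_l\le|t_k|<64h_l$ for some $l>i_k$. The credit of that level rises from $0$ to $64h_l$, which exceeds the deduction $|t_k|$. The total therefore stays positive through time $h_1$, and $i_k$ is well defined.

We prove by induction on $k$ that *every level with positive credit is sealed at $x_k$*. Lemma B.3 then shows that only the errors $\varepsilon_k$ move $z$, which proves the lemma.

**Motion since the last reset.** Suppose that $Q_l(k)>0$, and write $h=h_l$. Let $j<k$ be the last step that reset level $l$, with $j=0$ if there was none. For every step $k'$ with $j<k'<k$, we have $l\le i_{k'}$ and hence $|t_{k'}|<4h$. The credit rule also gives

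$$k-j\le65Jh,\qquad\sum_{j<k'<k,\ i_{k'}=l}|t_{k'}|<64h.$$

From step $j$ onward, the errors move each coordinate by at most $h/4$ in total. They thus move each phase of level $l$ by at most $1/2$.

If $i_{k'}>l$, the induction hypothesis and Lemma B.3 show that $q_{k'}$ moves none of these phases. Since $\|q_{k'}\|_1\le1/128$, the terms $t_{k'}q_{k'}$ with $j<k'<k$ move each phase by at most $1/2$ in total.

**Offset registers.** Recall that $q$ vanishes on slots that are on or off. If $j\ge1$, the slot written at step $j$ has magnitude at least $4h-h/2-h/4>2h$ from time $j+1$ through time $k$. Indeed, while it is on, it is neither written again nor moved by $q$. If $j=0$, the dummy slot plays this role, and its label equals the initial phase.

Any slot of larger index that is not subsequently written has magnitude at most $3h/4$, and stays off. So at time $k$ all weight lies on slots written from step $j$ onward, including the dummy slot when $j=0$. Each such label was within $1/2$ of the phase when written. Its distance from the current phase is therefore at most

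$$3/2+\big(\text{the change in that phase caused by }t_jq_j\big).\tag{13}$$

If $j=0$, the last term is absent. If $|t_j|<64h$, it is at most $1/2$. In both cases, level $l$ is sealed.

**Long resets.** Suppose that $|t_j|\ge64h$, so that $l\le i_j$. Let $a$ be the label of the switch slot written at step $j$. That slot keeps magnitude at least $63h$ and stays on. Every switch slot of larger index has magnitude at most $h/2+4h+h/4<8h$, because it can be written only when its magnitude is at most $h/2$. All these slots stay off. Hence $\pi_{l,a}(x_k)=1$, and only the phases $\theta_{l,v,a}$ matter.

Admissibility gives $\pi_{l,a}(x_j)=0$, and level $i_j\ge l$ is sealed at $x_j$. By Lemma B.3, $q_j$ vanishes on $w_{l,a}$ and on all main coordinates of level below $l$. The last term in (13) is zero for these phases, so level $l$ is sealed. $\square$

### B.3 PROOF OF THEOREM 6.1

**Scaling.** Translate so that $\boldsymbol X_1=0$. Choose the least $J$ with $h_1\ge T$. By (4) and (5), $h_1\le16T\le\sqrt d$, $J\le2\ell$ and $D\le d/2$, once the constant in the theorem is large enough.

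Let $U:\mathbb R^D\to\mathbb R^d$ be a uniformly random linear isometry. Define

$$\alpha=4\epsilon\sqrt J,\qquad\rho=\frac{\Delta}{8\alpha h_1},\qquad x=\frac{U^\top\boldsymbol X}\rho,\qquad f(\boldsymbol X)=\alpha\rho\hat F(x),\qquad g=128\Lambda\alpha\,Up.$$

The oracle is unbiased and has norm at most $C\epsilon J^{7/2}\le G$. The initial gap is at most $8\alpha\rho h_1=\Delta$. The smoothness constant is at most $C\alpha J^4/\rho\le C\epsilon^2J^5h_1/\Delta\le L$. Thus (A1)–(A4) hold. Condition (4) also gives $\delta\le\rho h_1$.

We use the standard spherical bound: if $\theta$ is uniform on the unit sphere of an $r$-dimensional subspace and $V$ is fixed, then

$$\mathbb P\big(|\langle V,\theta\rangle|>\|V\|\sqrt{2t/r}\big)\le2e^{-t}.\tag{14}$$

**Unused slots remain available.** This part adapts the random-rotation argument of Carmon et al. (2020), and does not use the memory restriction.

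Consider a modified run in which, before query $k\le T$ is answered, all slots of index above $(k-1)P$ are set to zero in the oracle's input. The next $P$ slots contain every label, so each register has an admissible slot of index at most $kP\le N$. The answer involves no slot of larger index.

Consequently, the modified iterate $\boldsymbol X'_k$ depends on $U$ only through the columns for main coordinates and for slots of index at most $(k-1)P$. Given these columns, every other column is uniform on a sphere in dimension at least $d/2$. By (14) and a union bound, with probability at least $0.95$, the following holds for all $k\le T$: each slot of index above $(k-1)P$ has magnitude at most $C\|\boldsymbol X'_k\|\sqrt{J/d}/\rho$.

If $\|\boldsymbol X_k'\|\le R$, this is at most $C\epsilon RJh_1/(\Delta\sqrt d)\le1/2$, by (5). Setting such slots to zero changes neither $\nabla\hat F$ nor admissibility. By induction, the true and modified runs agree as long as the iterates stay within radius $R$. During that time, every register is written at every step.

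**Every update is nearly a gradient step.** Fix $\omega$, a step $k$, an output $p\in\mathcal P$, a summary $M$ and a coordinate $i$. The possible update $V=\phi_k(128\Lambda\alpha Up,M,\omega)$ depends on $U$ only through $Up$.

Let $e_i^\perp$ be the projection of $e_i$ onto $p^\perp$. Given $Up$, the vector $Ue_i^\perp$ is uniform on a sphere of radius at most $1$ in $(Up)^\perp$. Also, $\langle V,Ue_i^\perp\rangle$ is the $i$-th coordinate of the projection of $U^\top V$ onto $p^\perp$.

Apply (14) and take a union bound over the $T|\mathcal P|2^sD$ choices. With probability at least $0.95$, every possible update of length at most $B$ satisfies

$$\frac{U^\top V}\rho=tp+\varepsilon,\qquad\|\varepsilon\|_\infty\le\frac{CB}{\rho}\sqrt{\frac{s+J^3}d}\le\frac{C\epsilon BJ^2h_1}{\Delta}\sqrt{\frac sd}\le\frac1{260J}\tag{15}$$

for some real $t$. The last inequality uses (5).

**Putting together.** Both events hold with probability at least $0.9$. On their intersection, Lemma B.4 applies to every initial segment of the run that obeys the bounds $(B,R)$. At any point within distance $\delta$ of an iterate of that segment, Lemma B.2 gives

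$$F\ge-h_1/260-h_1-16h_1/3>-7h_1.$$

At every such point,

$$\Big\langle\nabla f,\frac{Uu}{\|u\|}\Big\rangle=\frac{\alpha}{\sqrt{3J+1}}\ge2\epsilon.$$

This inequality passes to convex combinations, so none of these iterates is $(\delta,\epsilon)$-stationary. Averaging over $U$ yields a fixed problem with success probability at most $1/10$. $\square$

### B.4 PROOF OF COROLLARY 6.2

The hypotheses imply $\Delta/\epsilon\le R_0\le258\Gamma^2\Delta/\epsilon$ and $\ell^5\le\Gamma^2$. Substituting $(B_0,R_0)$ into (5) proves the lower bound.

Theorem 5.1 gives $T^*(s)\le C\Gamma^5\sqrt{d/s}$. Its condition $T\le e^d/24$ holds because $\Gamma\le d$ and, by (4), $d$ exceeds a large absolute constant.

Finally, SGD uses no state. Summing the smoothness inequality for step-size $\eta$ gives

$$\frac1T\sum_{k=1}^T\mathbb E\|\nabla f(\boldsymbol X_k)\|^2\le\frac\Delta{\eta T}+\frac{L\eta G^2}2.$$

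Take $\eta=\epsilon^2/(4LG^2)$ and $T=\lceil8\Delta/(\eta\epsilon^2)\rceil\le C\Gamma^3L\delta/\epsilon$. The right side is at most $\epsilon^2/4$. Each step has length at most $\delta$, and the path has length at most $R_0$. By Markov's inequality, SGD succeeds with probability at least $3/4$. $\square$

## C PROOF DETAIL FOR ADAFACTOR

We prove Theorem 7.1 using the problem of Appendix B.3. Only the derivation of (15) has to be replaced.

**Rows and columns are balanced.** For a uniform unit vector in $\mathbb R^d$ and $0<\zeta\le1/4$, the squared norm of $r$ specified entries lies in $(1\pm\zeta)r/d$ except with probability $2e^{-c\zeta^2r}$ (Dasgupta & Gupta, 2003). Take $\zeta=C\sqrt{\ell^3/\min\{m,n\}}$, which is at most $1/4$ by hypothesis.

Consider all vectors $v$ of the form $p/\|p\|$ or $p/\|p\|\pm e_r$, with $0\ne p\in\mathcal P$ and $r\le D$. By a union bound, with probability at least $0.98$, every row of every $Uv$ has squared norm in $(1\pm\zeta)\|v\|^2/n$. On the same event, every column has squared norm in $(1\pm\zeta)\|v\|^2/m$.

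The vector $\boldsymbol R_k$ is a nonnegative combination of such row sums and a constant vector. Its entries thus lie within a factor $1\pm\zeta$ of a common positive value. The same holds for $\boldsymbol C_k$.

Put $\boldsymbol H=Up_k/\|p_k\|$. Here $p_k\ne0$, since every register is written. The term $\boldsymbol V=-\eta_k\boldsymbol G_k/\sqrt{\boldsymbol W_k}$ has entries

$$V_{ij}=\tau(1+a_i)(1+b_j)H_{ij},\qquad|a_i|,|b_j|\le\zeta,$$

for some real $\tau$. If the whole step has length at most $B$, then $\|\boldsymbol V\|\le2B$ and $|\tau|\le4B$.

**The error is quadratic in the imbalance.** Fix $\boldsymbol E=Ue_r$. By polarization, the inner product of corresponding rows of $\boldsymbol H$ and $\boldsymbol E$ is within $\zeta/n$ of $\langle\boldsymbol H,\boldsymbol E\rangle/n$. The analogous statement holds for columns. Cauchy–Schwarz gives $|\sum_{i,j}a_ib_jH_{ij}E_{ij}|\le\zeta^2$.

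Writing $\bar a,\bar b$ for the averages of the $a_i$ and $b_j$, we obtain

$$\big|\langle\boldsymbol V,\boldsymbol E\rangle-\tau(1+\bar a+\bar b)\langle\boldsymbol H,\boldsymbol E\rangle\big|\le3|\tau|\zeta^2\le12B\zeta^2.$$

Since $U^\top\boldsymbol H=p_k/\|p_k\|$, the vector $U^\top\boldsymbol V$ is a multiple of $p_k$ plus an error of $\ell_\infty$-norm at most $12B\zeta^2$.

The perturbations $\boldsymbol P_k$ are independent of $U$. By (14), with probability at least $0.98$, they all satisfy $\|U^\top\boldsymbol P_k\|_\infty\le CB\sqrt{J/d}$. Because $\sqrt d\ge\min\{m,n\}$, equation (12) holds with

$$\|\varepsilon_k\|_\infty\le\frac{CB\ell^3}{\rho\min\{m,n\}}\le\frac{C\epsilon B\ell^{7/2}h_1}{\Delta\min\{m,n\}}\le\frac1{260J}.$$

The last inequality is the assumed bound on $T$. Together with the event that unused slots remain available, these events have probability at least $0.9$. The final paragraph of Appendix B.3 completes the proof. $\square$
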